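# Averaged LMC under higher-order smoothness: sharp FI bounds

Claude

*Autonomous unpublished manuscript*

## 1 Setting and main results

Let $V\in C^2(\mathbb R^d)$ satisfy

$$\int e^{-V}<\infty\qquad\text{and}\qquad \sup_x\|\nabla^2V(x)\|_{\rm op}\le\beta, \tag{1.1}$$

and put $\pi\propto e^{-V}$. We study Langevin Monte Carlo (LMC) with a fixed step size $h$, started from $\mu_0$ and written in continuous time as

$$\hat X_{nh+u}=\hat X_{nh}-u\nabla V(\hat X_{nh})+\sqrt2\,(B_{nh+u}-B_{nh}),\qquad 0\le u\le h. \tag{1.2}$$

Write $\hat\mu_t$ for the law of $\hat X_t$. Averaged LMC outputs a sample from $\bar\mu_{N,h}:=(Nh)^{-1}\int_0^{Nh}\hat\mu_t\,dt$. Its error is measured by the relative Fisher information $\mathsf{FI}(\mu\,\|\,\pi):=\mathbb E_\mu|\nabla\log(\mu/\pi)|^2$. For a class $\mathcal V$ of potentials, the worst-case error is

$$\mathcal F(\mathcal V):=\sup\big\{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi):\ V\in\mathcal V,\ \mathsf{KL}(\mu_0\,\|\,\pi)\le K_0\big\}. \tag{1.3}$$

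Over the whole class (1.1), the note [Ave26] proves that $\mathcal F\asymp K_0/(Nh)+\beta^2dh$ when $\beta h$ is small and $Nh\ge1/\beta$. Its hard instance has third derivatives of order $\beta/\sqrt h$, so it leaves open how much can be gained on smoother potentials. We determine the gain up to constant factors.

The parameters $N,d\ge1$ and $K_0,\beta>0$ are arbitrary, and our two-sided rates hold in the regime

$$0<h\le\frac1{24\beta},\qquad Nh\ge\frac1\beta. \tag{1.4}$$

The operator norm of a tensor is the supremum of its multilinear form over unit vectors, and HS denotes the Hilbert–Schmidt norm. Constants are universal unless a subscript shows otherwise.

Let $\omega:[0,\infty)\to[0,2\beta]$ be concave and non-decreasing. Let $\mathcal V_\omega$ consist of the potentials in (1.1) such that $\|\nabla^2V(x)-\nabla^2V(y)\|_{\rm op}\le\omega(|x-y|)$ for all $x,y$.

**Theorem 1.1 (Sharp rate for every modulus).** Under (1.4),

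$$\mathcal F(\mathcal V_\omega)\asymp\frac{K_0}{Nh}+\beta^3dh^2+dh\,\omega(\sqrt{dh})^2. \tag{1.5}$$

The choice $\omega\equiv2\beta$ recovers the rate of [Ave26]. For an $M$-Lipschitz Hessian, the last term is of order $\min\{M^2d^2h^2,\beta^2dh\}$.

Bounds on further derivatives help only through the Lipschitz constant that they imply for the Hessian. Given $p\ge3$ and $\beta_3,\dots,\beta_p>0$, let $\mathcal V_p$ consist of the $C^p$ potentials in (1.1) with $\sup_x\|\nabla^kV(x)\|_{\rm op}\le\beta_k$ for $3\le k\le p$. Set

$$M:=\beta\min_{3\le k\le p}(\beta_k/\beta)^{1/(k-2)}.$$

**Theorem 1.2 (Sharp rate for every order of smoothness).** Under (1.4),

$$\mathcal F(\mathcal V_p)\asymp_p\frac{K_0}{Nh}+\beta^3dh^2+\min\{M^2d^2h^2,\ \beta^2dh\}. \tag{1.6}$$

In both theorems, the lower bound uses only strongly convex $C^\infty$ potentials. The last two terms are obtained with $\mu_0=\pi$ and

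$$\tfrac14\beta I_d\preceq\nabla^2V\preceq\tfrac34\beta I_d. \tag{1.7}$$

As in [Ave26], the instance may depend on the parameters, including $h$.

**Corollary 1.1.** There is $c>0$ such that the following holds whenever $0<\varepsilon^2\le c\beta\min\{K_0,d\}$. The least $N$ for which some $h>0$ gives $\mathcal F(\mathcal V_p)\le\varepsilon^2$ satisfies

$$N\asymp_p\frac{K_0}{\varepsilon^2}\Big(\frac{\beta^{3/2}\sqrt d}{\varepsilon}+d\min\Big\{\frac M\varepsilon,\frac{\beta^2}{\varepsilon^2}\Big\}\Big). \tag{1.8}$$

If in addition $\beta,\beta_3,\dots,\beta_p$ are of order one and $\varepsilon\le1$, the complexity is $\Theta_p(dK_0/\varepsilon^3)$. Compared with the bound $dK_0/\varepsilon^4$ of [Ave26], smoothness of any fixed order $p\ge3$ saves exactly one power of $1/\varepsilon$ and nothing in the dimension.

The next two results show that the bias is not caused by averaging, and that product targets cannot prove Theorem 1.2.

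**Proposition 1.1 (The invariant law).** Let $0<h\le1/(24\beta)$. The class $\mathcal V_\omega$ contains a potential satisfying (1.7) for which the invariant law $\hat\pi_h$ of LMC has $\mathsf{FI}(\hat\pi_h\,\|\,\pi)$ at least a constant times the sum of the last two terms of (1.5). The same holds for $\mathcal V_p$ and (1.6), with a constant depending on $p$.

**Proposition 1.2 (Hilbert–Schmidt smoothness).** Given $M_F>0$, let $\mathcal V_{\rm HS}$ consist of the $C^3$ potentials in (1.1) whose Hessian is $M_F$-Lipschitz in HS norm. Under (1.4),

$$\mathcal F(\mathcal V_{\rm HS})\asymp\frac{K_0}{Nh}+\beta^3dh^2+\min\{M_F^2dh^2,\ \beta^2dh\}. \tag{1.9}$$

A potential $\sum_iv_i(x_i)$ with $|v_i'''|\le M$ satisfies this Lipschitz condition with $M_F=M$. Tensorization therefore misses the term $M^2d^2h^2$ by a factor of $d$.

**Earlier work.** The closest upper bound is [BCE+22, Theorem 6]. It assumes a Lipschitz Hessian, a growth condition on $V$, and a moment bound on $\mu_0$. With the other parameters fixed, it reads $O(K_0/(Nh)+d^2h^2+d^3Nh^5)$. Our upper bound removes the last term and the two extra assumptions, and our lower bound shows that $d^2h^2$ is necessary. We know of no earlier lower bound of this order.

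The situation in Wasserstein distance is different. A term $d^2h^2$ also occurs in $W_2^2$ bounds under a Lipschitz Hessian [DK19], and assumptions on $\nabla\Delta V$ reduce it to $dh^2$ [LZT22]. Pedrotti and Whalley [PW26] recently obtained $dh^2$ for smooth strongly convex potentials with no third-derivative assumption. Proposition 1.1 shows that this improvement fails in Fisher information. Our lower bounds concern fixed-step LMC only. The proximal sampler, for example, has a better dependence on $d$ and $\varepsilon$ [CW26].

The Stein method of proof and the Gaussian instances come from [Ave26], and quadratics perturbed by cosines appear in [CLA+21]. The main new ingredient here is Proposition 4.1, which replaces the cosines by a Gaussian random field with its exceptional points cut out. The cutting adapts the multiscale decomposition of sparse sets of [Gác01, DRS12], with a count of binary trees as in [Rát15].

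## 2 A Stein inequality and the upper bound

Write $\mathcal Lf:=\Delta f-\langle\nabla V,\nabla f\rangle$, and let $\|\cdot\|_2$ be the $L^2$ norm of a random vector. As in [Ave26, Lemma 2.1], integration by parts against cutoffs and Cauchy–Schwarz give

$$|\mathbb E_\mu\mathcal Lf|\le\sqrt{\mathsf{FI}(\mu\,\|\,\pi)}\ \|\nabla f\|_{L^2(\mu)} \tag{2.1}$$

whenever $f\in C^2$, $\nabla f,\nabla V\in L^2(\mu)$, and $\Delta f\in L^1(\mu)$.

For $t=nh+u$ with $0<u<h$, we use the notation

$$X:=\hat X_{nh},\qquad Y:=\hat X_t=X-u\nabla V(X)+\xi,\qquad \xi\sim\mathcal N(0,2uI_d),$$

$$I_t:=\sqrt{\mathsf{FI}(\hat\mu_t\,\|\,\pi)},\qquad e_t:=\mathbb E[\nabla V(Y)-\nabla V(X)\mid Y].$$

The next lemma combines the entropy calculation of [VW19, BCE+22] with the conditional integration by parts of [MFWB22].

**Lemma 2.1.** Assume (1.1), $h\le1/(24\beta)$, and $\mathsf{KL}(\mu_0\,\|\,\pi)<\infty$. Set

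$$R:=\sup_{x\in\mathbb R^d,\ 0<u\le h}\|\nabla V(x+\xi)-\nabla V(x)-\nabla^2V(x+\xi)\,\xi\|_2,\qquad \delta:=4\beta^{3/2}h\sqrt d+R.$$

Then $\|e_t\|_2\le I_t/4+\delta$, and for $T=Nh$,

$$\int_0^TI_t^2\,dt\le2\,\mathsf{KL}(\mu_0\,\|\,\pi)-2\,\mathsf{KL}(\hat\mu_T\,\|\,\pi)+2T\delta^2. \tag{2.2}$$

*Proof.* We first check finiteness. The map $x\mapsto x-\nabla V(x)/(2\beta)$ is a diffeomorphism with Jacobian at least $2^{-d}$, and it lowers $V$ by at least $3|\nabla V(x)|^2/(8\beta)$. Hence $\mathbb E_\pi\exp(3|\nabla V|^2/(8\beta))\le2^d$. By the entropy inequality, $\nabla V\in L^2(\mu_0)$, and (1.2) propagates this to every $\hat\mu_t$. Tweedie's formula

$$\mathbb E[\xi\mid Y]=-2u\,\nabla\log\hat\mu_t(Y)$$

then shows that $I_t<\infty$.

Let $g:=\|\nabla V(Y)\|_2$. Taking $f=V$ in (2.1) gives $g^2\le\beta d+gI_t$, so $g\le I_t+\sqrt{\beta d}$. Since $\nabla V$ is $\beta$-Lipschitz,

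$$\|\nabla V(X)\|_2\le\frac{g+\beta\sqrt{2ud}}{1-\beta u}\le2\,(I_t+\sqrt{\beta d}).$$

Apply the definition of $R$ at the point $X-u\nabla V(X)$, which is independent of $\xi$. It shows that $\nabla V(Y)-\nabla V(X)$ is within $R+\beta u\|\nabla V(X)\|_2$ of $\nabla^2V(Y)\xi$ in $L^2$. Conditioning on $Y$ and using Tweedie's formula,

$$\|e_t\|_2\le2\beta u\,(I_t+g)+\beta u\|\nabla V(X)\|_2+R\le6\beta hI_t+\delta\le I_t/4+\delta.$$

Finally, the entropy identity for the interpolation [VW19] gives

$$\partial_t\mathsf{KL}(\hat\mu_t\,\|\,\pi)=-I_t^2+\mathbb E\Big\langle\nabla\log\frac{\hat\mu_t}{\pi}(Y),\,e_t\Big\rangle\le-\frac34I_t^2+\delta I_t\le-\frac12I_t^2+\delta^2.$$

Integrating over the steps proves (2.2). □

By convexity of the Fisher information, $\mathsf{KL}(\mu_0\,\|\,\pi)\le K_0$ implies

$$\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\le\frac{2K_0}{Nh}+64\beta^3dh^2+4R^2. \tag{2.3}$$

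**Lemma 2.2.** On $\mathcal V_\omega$ we have $R\le5\sqrt{dh}\,\omega(\sqrt{dh})$. On $\mathcal V_{\rm HS}$ we have $R\le4M_Fh\sqrt d$.

*Proof.* Let $\rho(z):=\nabla V(x+z)-\nabla V(x)-\nabla^2V(x+z)z$. On $\mathcal V_\omega$, concavity and monotonicity give

$$|\rho(z)|\le|z|\,\omega(|z|)\le\big(|z|+|z|^2/\sqrt{dh}\big)\,\omega(\sqrt{dh}).$$

The first claim follows from $\mathbb E|\xi|^2\le2dh$ and $\mathbb E|\xi|^4\le12d^2h^2$.

On $\mathcal V_{\rm HS}$, the Jacobian $\nabla\rho(z)=-\nabla^3V(x+z)[z,\cdot,\cdot]$ has HS norm at most $M_F|z|$. The Gaussian Poincaré inequality gives $\|\rho(\xi)-\mathbb E\rho(\xi)\|_2^2\le4u^2dM_F^2$. By Itô's formula and Gaussian integration by parts,

$$\mathbb E\rho(\xi)=\int_0^u\mathbb E\,\nabla\Delta V(x+\sqrt2B_s)\,ds-2u\,\mathbb E\,\nabla\Delta V(x+\xi).$$

Since $|\nabla\Delta V|\le\sqrt d\,M_F$, this has norm at most $3u\sqrt d\,M_F$. Thus $R^2\le13M_F^2dh^2$. □

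## 3 The Gaussian terms

Replacing $V$ by $V(\cdot/\sqrt\lambda)$ and $h$ by $\lambda h$, and rescaling the class accordingly, divides the Fisher information and every term in our rates by $\lambda$. For the lower bounds we therefore take $\beta=2$. Then (1.4) reads $h\le1/48$ and $Nh\ge1/2$.

Quadratics satisfying (1.1) lie in all of our classes. Parts (i) and (iii) below are from [Ave26], and we include their short proofs.

**Lemma 3.1.**

(i) If $h\le1/48$, some quadratic satisfying (1.1) and some $\mu_0$ with $\mathsf{KL}(\mu_0\,\|\,\pi)=K_0$ give $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\ge\frac18K_0\min\{2,1/(Nh)\}$.

(ii) Let $V=|x|^2/2$, $\mu_0=\pi$, and $h\le1/48$. Then $\mathsf{FI}(\hat\pi_h\,\|\,\pi)\gtrsim dh^2$. If $Nh\ge1/2$, then also $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\gtrsim dh^2$.

(iii) For the same $V$ and $\mu_0$, if $h>1/48$, then $\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)\gtrsim d$ for every $N$.

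*Proof.* For (i), take $V=\alpha|x|^2/2$ with $\alpha=\min\{2,1/(Nh)\}$. Let $\mu_0$ be the translate of $\pi$ by a vector $m$ with $\alpha|m|^2=2K_0$. For $t\le Nh$, the mean of $\hat\mu_t$ is $m$ times a number that is at least $(1-\alpha h)^N\ge1/4$. Apply (2.1) with $f=\langle m,\cdot\rangle$.

For (ii) and (iii), the variance $v_t$ of one coordinate obeys

$$v_{nh+u}-1=(1-u)^2\,(v_{nh}-1)+u^2,\qquad v_0=1.$$

In particular $v_t\ge1$. Let $\bar v$ be its average over $[0,Nh]$. Taking $f=|x|^2/2$ in (2.1) bounds the Fisher information below by $d(\bar v-1)^2/\bar v$, which increases with $\bar v\ge1$. We always have $\bar v-1\ge h^2/3$, which proves (iii).

For $h\le1/48$, the recursion gives $v_{nh}-1=\frac h{2-h}(1-(1-h)^{2n})$. If $Nh\ge1/2$, then $v_t-1\gtrsim h$ throughout every step with $n\ge N/4$, so $\bar v-1\gtrsim h$. Under $\hat\pi_h$ the variance is $1+h/(2-h)$, and the same test function applies. □

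## 4 The curvature term

We need a perturbation whose Hessian is of order one in a constant fraction of all directions, while each of its derivatives is bounded independently of $d$.

**Proposition 4.1 (A dimension-free ripple).** There are constants $C_0,C_1,\dots$ with the following property. For every $d\ge1$ and every probability measure $\nu$ on $\mathbb R^d$, some $G\in C^\infty(\mathbb R^d)$ satisfies

$$\sup_x\|\nabla^kG(x)\|_{\rm op}\le C_k\quad\text{for all }k\ge0,\qquad \int\|\nabla^2G\|_{\rm HS}^2\,d\nu\ge\frac d2. \tag{4.1}$$

A stationary Gaussian field divided by $\sqrt d$ behaves in this way at typical points, but it is unbounded. We show that its exceptional points are sparse enough to be removed by a cutoff with dimension-free derivative bounds.

### 4.1 A Gaussian field along trees

For $z,w\in\mathbb C^d$, put $z\cdot w:=\sum_iz_iw_i$. With independent real standard Gaussians $g_{\mathbf n}$, the Bargmann–Fock field is

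$$F(z):=e^{-z\cdot z/2}\sum_{\mathbf n\in\mathbb N_0^d}g_{\mathbf n}\frac{z^{\mathbf n}}{\sqrt{\mathbf n!}}.$$

It is almost surely entire, satisfies $\overline{F(z)}=F(\bar z)$, and has covariance

$$\mathbb E\,F(z)\overline{F(w)}=\exp\big(-\tfrac12(z-\bar w)\cdot(z-\bar w)\big). \tag{4.2}$$

Its law is thus invariant under real translations. For $x\in\mathbb R^d$, set

$$Q_s(x):=\max\{|F(x+z)|:\ z\in\mathbb C^d,\ |z|\le s\}.$$

For unit vectors $v_1,\dots,v_k$, apply Cauchy's estimate to $F(x+\sum_it_iv_i)$ on the polydisc $|t_i|\le1/k$. With $0^0=1$, this gives

$$\|\nabla^kF(x)\|_{\rm op}\le k^k\,Q_1(x). \tag{4.3}$$

Let $L_j:=100^j$. A *tree of depth $0$* is a single point of $\mathbb R^d$, which is its root. A *tree of depth $j+1$ with root $x$* is the concatenation of two trees of depth $j$ whose roots $x,y$ satisfy $L_j<|x-y|\le10L_j$. A tree of depth $j$ is thus a list of $2^j$ points.

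**Lemma 4.1.** There is a universal $A$ such that every fixed tree $\tau$ of depth $j$ satisfies

$$\mathbb P\Big(\sum_{y\in\tau}Q_3(y)\ge2^jA\sqrt d\Big)\le\exp(-30\cdot2^jd).$$

*Proof.* The $L^2$-valued holomorphic map $z\mapsto F(z)$ has norm at most $e^{16}$ on $|z|\le4$, by (4.2). It is therefore $e^{16}$-Lipschitz on $|z|\le3$. Comparing its real and imaginary parts with a linear Gaussian process on $\mathbb R^{2d}$, by the Sudakov–Fernique inequality, gives $\mathbb EQ_3(y)\le C\sqrt d$.

A tree of depth $l$ lies within $10\sum_{i<l}L_i\le L_l/9$ of its root. Hence the two halves of a tree of depth $l+1$ are at distance at least $L_l/2$. For each $y\in\tau$, it follows that

$$\sum_{y'\in\tau}e^{-|y-y'|^2/4}\le1+\sum_{l\ge0}2^le^{-L_l^2/16}\le3.$$

The sum in the lemma is the supremum of the centered Gaussian process $\operatorname{Re}\sum_{y\in\tau}\theta_yF(y+z_y)$ over $|\theta_y|=1$ and $|z_y|\le3$. For real $x$ and complex $\zeta$,

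$$\operatorname{Re}\,(x+\zeta)\cdot(x+\zeta)\ge|x|^2/2-|\zeta|^2.$$

By (4.2), each variance of the process is therefore at most $e^{18}\sum_{y,y'\in\tau}e^{-|y-y'|^2/4}\le3e^{18}2^j$. For $A>C$, the Borell–TIS inequality [AT07] bounds the probability by $\exp(-(A-C)^22^jd/(6e^{18}))$. Take $A$ large. □

**Lemma 4.2.** For each $j$, there is a set $\mathcal T_j$ of at most $\exp(11\cdot2^jd)$ trees of depth $j$ with the following property. Every tree of depth $j$ rooted in the closed ball $B(0,4L_j)$ is, point by point, within distance $2$ of a member of $\mathcal T_j$.

*Proof.* Partition the trees of depth $j$ rooted in a ball of radius $L_j$ into classes, so that corresponding points of two trees in one class are within distance $2$. Let $n_j$ be the least possible number of classes. Then $n_0=1$.

If a tree of depth $j+1$ is rooted in $B(0,L_{j+1})$, both halves are rooted in $B(0,110L_j)$. This ball is covered by $221^d$ balls of radius $L_j$. Thus $n_{j+1}\le(221^dn_j)^2$, and induction gives

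$$221^{2d}n_j\le(221^{2d})^{2^j}\le\exp(11\cdot2^jd).$$

Cover $B(0,4L_j)$ by $9^d$ balls of radius $L_j$, and choose one tree from each resulting class. □

### 4.2 Cutting out the exceptional points

*Proof of Proposition 4.1.* Define decreasing random sets by

$$\mathcal B_0:=\{x:Q_1(x)\ge A\sqrt d\},\qquad \mathcal B_{j+1}:=\{x\in\mathcal B_j:\ L_j<|x-y|\le10L_j\text{ for some }y\in\mathcal B_j\}.$$

By induction, each point of $\mathcal B_j$ is the root of a tree of depth $j$ contained in $\mathcal B_0$.

*Choice of a realization.* Let $\mathcal E_j(x)$ be the event that $\sum_{y\in\tau}Q_3(x+y)\ge2^jA\sqrt d$ for some $\tau\in\mathcal T_j$. The two lemmas give $\mathbb P(\mathcal E_j(x))\le\exp(-19\cdot2^jd)$. Any point within distance $2$ of $\mathcal B_0$ has $Q_3\ge A\sqrt d$. Therefore

$$\mathcal B_j\cap B(x,4L_j)=\varnothing\qquad\text{unless }\mathcal E_j(x)\text{ occurs}. \tag{4.4}$$

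Call $x$ *clean* if none of the events $\mathcal E_j(x)$ occurs. This condition is jointly measurable in $x$ and $F$, and it fails with probability at most $1/12$.

Put $H(x):=\|\nabla^2F(x)\|_{\rm HS}^2$. Differentiating (4.2) gives $\mathbb EH(x)=d(d+2)$. Since $H(x)$ is the squared norm of a centered Gaussian vector, $\mathbb EH(x)^2\le3(\mathbb EH(x))^2$. By Cauchy–Schwarz,

$$\mathbb E[H(x)\mathbf 1_{\{x\text{ clean}\}}]\ge d(d+2)/2.$$

By Tonelli's theorem and the Borel–Cantelli lemma, we may fix a realization for which

$$\int_{\{x\text{ clean}\}}H\,d\nu\ge\frac{d^2}2\qquad\text{and}\qquad\mathcal B_j\cap B(0,4L_j)=\varnothing\ \text{ for all large }j. \tag{4.5}$$

In particular, each point of $\mathcal B_0$ belongs to $\mathcal B_j\setminus\mathcal B_{j+1}$ for some $j$.

*The cutoff.* Let $D_j$ be a maximal subset of $\mathcal B_j\setminus\mathcal B_{j+1}$ whose pairwise distances exceed $L_j$. By the definition of $\mathcal B_{j+1}$, these distances in fact exceed $10L_j$. By maximality, every point of $\mathcal B_j\setminus\mathcal B_{j+1}$ is within $L_j$ of a point of $D_j$.

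Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. Set

$$\chi_j(x):=1-\sum_{y\in D_j}\varphi\Big(\frac{|x-y|^2}{L_j^2}\Big),\qquad \chi:=\prod_{j\ge0}\chi_j.$$

The summands in $\chi_j$ have disjoint supports. Hence $0\le\chi_j\le1$ and $\|\nabla^k\chi_j\|_{\rm op}\le\kappa_kL_j^{-k}$, where $1\le\kappa_1\le\kappa_2\le\cdots$ depend only on $\varphi$.

By (4.5), $\chi_j=1$ on $B(0,L_j)$ for all large $j$, so the product is locally finite and $\chi$ is smooth. In the product rule, each of $k$ derivatives falls on one of the factors. Thus

$$\|\nabla^k\chi\|_{\rm op}\le\kappa_k^k\Big(\sum_{j\ge0}L_j^{-1}\Big)^k\le(2\kappa_k)^k. \tag{4.6}$$

Now take $G:=\chi F/\sqrt d$. It vanishes near every point of $\mathcal B_0$. Outside $\mathcal B_0$, the bounds (4.3) and (4.6) give $\|\nabla^kG\|_{\rm op}\le C_k$. If $x$ is clean, (4.4) shows that $\chi=1$ on $B(x,1)$, so $\|\nabla^2G(x)\|_{\rm HS}^2=H(x)/d$. The integral bound follows from (4.5). □

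### 4.3 The Stein bias of the perturbed Gaussian

Fix $p\ge3$, and put $C_*:=\max\{1,C_1,\dots,C_p\}$ and $a:=1/(\sqrt2\,C_*)$. Given $r>0$ and $0<b\le a/4$, take $G$ from Proposition 4.1 with $\nu=\mathcal N(0,r^{-2}I_d)$. Define

$$V(x):=\frac{|x|^2}2+U(x),\qquad U(x):=\frac{br^2}{C_*}\,G(x/r). \tag{4.7}$$

All derivatives of $U$ are bounded. With $\gamma:=\mathcal N(0,I_d)$, we have

$$\|\nabla^kU\|_{\rm op}\le br^{2-k}\quad(1\le k\le p),\qquad \mathbb E_\gamma\|\nabla^2U\|_{\rm HS}^2\ge a^2b^2d. \tag{4.8}$$

In particular, (1.7) holds with $\beta=2$.

We use [PW26, Theorem 1]: if $0\prec\alpha I_d\preceq\nabla^2V\preceq\beta'I_d$ and $u\le1/\beta'$, then the invariant law of LMC with step $u$ satisfies $W_2(\hat\pi_u,\pi)\le6u\beta'\sqrt{d/\alpha}$.

For (4.7) and $u\le h\le1/48$, this bound is at most $13h\sqrt d$. A step of size $u$ contracts $W_2$ and fixes $\hat\pi_u$. Any number of such steps therefore increases the distance to $\pi$ by at most $2W_2(\hat\pi_u,\pi)$. Apply this first to the full steps and then to the partial step. For either $\mu_0=\pi$ or $\mu_0=\hat\pi_h$, and every $t\ge0$, we obtain

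$$W_2(\hat\mu_t,\pi)\le Ch\sqrt d\qquad\text{and}\qquad\|\nabla V(\hat X_t)\|_2\le C\sqrt d. \tag{4.9}$$

The second bound follows from the first and $\mathbb E_\pi|\nabla V|^2=\mathbb E_\pi\Delta V\le2d$.

**Proposition 4.2.** There are universal $\eta\in(0,1)$ and $C\ge1$ such that the following holds for (4.7). If $h\le1/48$, $\sqrt{dh}\le\eta ar$, $Nh\ge1/2$, and $\mu_0=\pi$, then

$$\sqrt{\mathsf{FI}(\bar\mu_{N,h}\,\|\,\pi)}\ge\frac{a^2b\,dh}{32\,r}-Ch\sqrt d. \tag{4.10}$$

*Proof.* We may assume that $r\le b\sqrt d$, since otherwise the right side is negative. Then $\sqrt h\le\eta a$. The constants $C$ below do not depend on $\eta$.

Our test function is $U$ itself. In the notation of Section 2, Itô's formula gives

$$\partial_t\,\mathbb EU(\hat X_t)=\mathbb E\,\mathcal LU(\hat X_t)+J_t,\qquad J_t:=\mathbb E\langle\nabla V(Y)-\nabla V(X),\nabla U(Y)\rangle. \tag{4.11}$$

Substitute $\nabla V(x)=x+\nabla U(x)$ and integrate by parts in $\xi$. This yields

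$$\begin{aligned}J_t={}&\tfrac12\|\nabla U(Y)-\nabla U(X)\|_2^2+\tfrac12\mathbb E\big[|\nabla U(Y)|^2-|\nabla U(X)|^2\big]\\&+2u\,\mathbb E\Delta U(Y)-u\,\mathbb E\langle\nabla V(X),\nabla U(Y)\rangle.\end{aligned} \tag{4.12}$$

*The first term.* The Gaussian transport and log-Sobolev inequalities give $W_2^2(\pi,\gamma)\le\mathsf{FI}(\pi\,\|\,\gamma)=\mathbb E_\pi|\nabla U|^2\le b^2r^2$. The function $\|\nabla^2U\|_{\rm HS}$ is $(b\sqrt d/r)$-Lipschitz. By (4.8) and (4.9), for small $\eta$,

$$\big(\mathbb E\|\nabla^2U(X)\|_{\rm HS}^2\big)^{1/2}\ge ab\sqrt d-\frac{b\sqrt d}r\,\big(br+Ch\sqrt d\big)\ge\frac{ab\sqrt d}2.$$

Since $\xi$ is independent of $X$, we get $\|\nabla^2U(X)\xi\|_2\ge ab\sqrt{ud/2}$. Taylor's theorem gives

$$|\nabla U(Y)-\nabla U(X)-\nabla^2U(X)\xi|\le bu\,|\nabla V(X)|+\frac b{2r}|\xi|^2.$$

The right side has $L^2$ norm at most $Cb\sqrt{ud}\,(\sqrt h+\sqrt{dh}/r)\le C\eta ab\sqrt{ud}$. For small $\eta$, the first term of (4.12) is therefore at least $a^2b^2ud/8$.

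*The other terms.* Each is at most $Cbrh\sqrt d$ in absolute value. For the second term, use (4.9) and the fact that $|\nabla U|^2$ is $2b^2r$-Lipschitz. For the fourth, use (4.9) and $|\nabla U|\le br$. For the third, $\Delta U$ is $(bd/r)$-Lipschitz and $\mathbb E_\pi\Delta U=\mathbb E_\pi\langle\nabla V,\nabla U\rangle$. Since $dh\le r^2$,

$$|\mathbb E\Delta U(Y)|\le br\sqrt{2d}+C\,\frac{bd}r\,h\sqrt d\le Cbr\sqrt d.$$

Averaging over any one step now gives

$$\frac1h\int_{nh}^{(n+1)h}J_t\,dt\ge\frac{a^2b^2dh}{16}-Cbrh\sqrt d. \tag{4.13}$$

*Conclusion.* The function $U$ is $br$-Lipschitz, so (4.9) gives $|\mathbb EU(\hat X_{Nh})-\mathbb E_\pi U|\le Cbrh\sqrt d$. Average (4.11) over $[0,Nh]$ and use $Nh\ge1/2$ to obtain

$$-\mathbb E_{\bar\mu_{N,h}}\mathcal LU\ge\frac{a^2b^2dh}{16}-Cbrh\sqrt d.$$

Since $|\nabla U|\le br$, inequality (2.1) proves (4.10). □

## 5 The invariant law

**Proposition 5.1.** After decreasing $\eta$, inequality (4.10) also holds with $\hat\pi_h$ in place of $\bar\mu_{N,h}$, whenever $h\le1/48$ and $\sqrt{dh}\le\eta ar$.

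*Proof.* Again assume that $r\le b\sqrt d$. Start from $\mu_0=\hat\pi_h$, and put $f:=\mathcal LU$ and $S(t):=\mathbb Ef(\hat X_t)$. The proof of (4.13) used the initialization only through (4.9), so (4.13) still holds. As $\hat\mu_h=\hat\mu_0$, equation (4.11) gives

$$-\frac1h\int_0^hS(t)\,dt\ge\frac{a^2b^2dh}{16}-Cbrh\sqrt d. \tag{5.1}$$

It remains to show that $S$ changes little during a step. We have $\nabla f=\nabla\Delta U-\nabla^2V\,\nabla U-\nabla^2U\,\nabla V$. Since $r\le\sqrt d$,

$$\|\nabla f(Y)\|_2\le bd/r+2br+Cb\sqrt d\le Cbd/r.$$

The first two derivatives of $f$ grow at most linearly. Itô's formula gives $S'(t)=\mathbb E\mathcal Lf(Y)+\mathbb E\langle e_t,\nabla f(Y)\rangle$. By (2.1) and Lemma 2.1,

$$|S'(t)|\le C\,(bd/r)\,(I_t+\delta).$$

Lemma 2.1 applies because $\hat\pi_h$ has a bounded density and a finite second moment, and hence $\mathsf{KL}(\hat\pi_h\,\|\,\pi)<\infty$.

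The bound $\|\nabla^3V\|_{\rm op}\le b/r$ gives $R\le Cbdh/r$. Together with $r\le b\sqrt d$, this gives $\delta\le Cbdh/r$. The entropy terms in (2.2) cancel when $T=h$, so $\int_0^hI_t\,dt\le\sqrt2\,h\delta$. Therefore

$$\sup_{0\le t\le h}|S(t)-S(0)|\le C\,\frac{b^2d^2h^2}{r^2}\le C\eta^2a^2b^2dh.$$

For small $\eta$, (5.1) yields $-S(0)\ge a^2b^2dh/32-Cbrh\sqrt d$. Apply (2.1) to $\hat\pi_h$ and $U$. □

## 6 Consequences

*Proof of Theorem 1.1.* The upper bound is (2.3) with Lemma 2.2. For the lower bound, take $\beta=2$. Lemma 3.1 supplies the first two terms.

For the third term, assume that $\omega(\sqrt{dh})>0$ and use (4.7) with

$$p=3,\qquad r=\frac{\sqrt{dh}}{\eta a},\qquad b=\frac a{16}\,\omega(\sqrt{dh})\le\frac a4.$$

If $|x-y|=s$, then concavity and monotonicity of $\omega$ give

$$\|\nabla^2V(x)-\nabla^2V(y)\|_{\rm op}\le b\min\{2,s/r\}\le\omega(\sqrt{dh})\min\{1,s/\sqrt{dh}\}\le\omega(s).$$

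Thus $V\in\mathcal V_\omega$, and Proposition 4.2 gives $\sqrt{\mathsf{FI}}\ge c\sqrt{dh}\,\omega(\sqrt{dh})-Ch\sqrt d$. The instance in Lemma 3.1(ii) gives $\sqrt{\mathsf{FI}}\gtrsim h\sqrt d$. The larger of these two values of $\sqrt{\mathsf{FI}}$ is at least a constant times $h\sqrt d+\sqrt{dh}\,\omega(\sqrt{dh})$. □

*Proof of Theorem 1.2.* The Landau–Kolmogorov inequality on the line gives $\|\psi'\|_\infty\le2\|\psi\|_\infty^{1-1/m}\|\psi^{(m)}\|_\infty^{1/m}$ for $m\ge1$. Apply it with $m=k-2$ to $\psi(t)=\nabla^2V(x+tv)[w,w]$, where $v,w$ are unit vectors. It shows that every $V\in\mathcal V_p$ has a $2M$-Lipschitz Hessian. The upper bound follows from Theorem 1.1 with $\omega(s)=2\min\{Ms,\beta\}$.

For the lower bound, take $\beta=2$ and use (4.7) with

$$b=\frac a4,\qquad r=\max\Big\{\frac\beta M,\ \frac{\sqrt{dh}}{\eta a}\Big\}.$$

For $3\le k\le p$, we have $\|\nabla^kV\|_{\rm op}\le br^{2-k}\le\beta(M/\beta)^{k-2}\le\beta_k$, so $V\in\mathcal V_p$. The positive term in (4.10) is $\asymp_p\min\{Mdh,\sqrt{dh}\}$. Combine this with Lemma 3.1 as before. □

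*Proof of Proposition 1.1.* Use the same instances, with Proposition 5.1 in place of Proposition 4.2 and with the first assertion of Lemma 3.1(ii). □

*Proof of Proposition 1.2.* For the upper bound, use (2.3) and both parts of Lemma 2.2, the first with $\omega\equiv2\beta$. For the lower bound, $\mathcal V_{\rm HS}$ contains the class $\mathcal V_3$ with $\beta_3=M_F/\sqrt d$, so Theorem 1.2 applies. □

*Proof of Corollary 1.1.* Let $1/h_*$ be the expression in parentheses in (1.8). Suppose that $\mathcal F(\mathcal V_p)\le\varepsilon^2$. For small $c$, Lemma 3.1(iii) forces $h\le1/(24\beta)$, and Lemma 3.1(i) then forces $Nh\ge1/\beta$. Theorem 1.2 now gives $Nh\gtrsim_pK_0/\varepsilon^2$ and $h\lesssim_ph_*$, which is the lower bound on $N$.

Conversely, the assumption on $\varepsilon$ gives $h_*\le1/\beta\le K_0/\varepsilon^2$. Take $h=c'h_*$ and $N=\lceil C'K_0/(\varepsilon^2h)\rceil$, with $c'$ small and $C'$ large. Then (1.4) holds, and Theorem 1.2 gives $\mathcal F(\mathcal V_p)\le\varepsilon^2$. □
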